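\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\mex}{mex}

\title{Evaluating Subtraction Games in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a subtraction game, each move reduces a heap of tokens by an amount chosen from a given set of positive integers. Eppstein showed that, on a random-access machine, the cold positions among the first $n$ heap sizes can be found in time $O(n\log^2 n)$, and the nim-values of these heaps in time $O((m+1)n\log^2 n)$, where $m$ is the largest of these values. His proof solves an auxiliary class of games by divide and conquer, and then reduces the computation of nim-values to a sequence of such games. We prove the same bounds, for every subtraction set and in the same model, with a single loop and a single invariant. The proof needs no auxiliary game, recursion, or reduction. It uses a schedule known from online convolution and string algorithms, based on the fact that a move of at least $b$ tokens needs attention only once every $b$ positions. The only result that we assume is fast polynomial multiplication.
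\end{abstract}

\section{Introduction}

A \emph{subtraction game} already appears in Bachet's \emph{Probl\`emes plaisans et d\'electables} (1612), where two players race to 100 in steps of at most ten. In the general form of the game, we fix a \emph{subtraction set} $S$ of positive integers. A position is a heap of $k\ge 0$ tokens, a move replaces $k$ by $k-s$ for some $s\in S$ with $s\le k$, and a player who cannot move loses~\cite{BCG}. A position is \emph{cold} if the player about to move loses against best play, and \emph{hot} otherwise. Bachet's game, counted downwards, has $S=\{1,\dots,10\}$, and its cold positions are the multiples of eleven. Other choices of $S$, such as the squares~\cite{Gol}, produce cold positions with no known simple description.

To play with several heaps at once, one needs the \emph{nim-value} $g(k)$ of each heap~\cite{Spr,Gru}. It is defined by
\begin{equation}\label{eq:mex}
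g(k)=\mex\{\,g(k-s) : s\in S,\ s\le k\,\},
\end{equation}
where the mex of a set is the least non-negative integer missing from it. The cold positions are those with $g(k)=0$. Using this recurrence on the positions $0,\dots,n-1$ costs up to $|S|$ steps per position, which is quadratic in $n$ when $S$ is dense.

Eppstein~\cite{Epp} used the fast Fourier transform to find the cold positions in near-linear time, and to find the nim-values in near-linear time per distinct value. His proof, the only one for these games that we are aware of, has three stages. He first generalizes the games by adding \emph{hotspots}, positions that are declared hot in advance. He then solves the generalized games by a recursion in which the lower half of a range supplies new hotspots to the upper half. Finally, he proves that the positions of value $t+1$ are the cold positions of the game whose hotspots are the positions of value at most $t$, and solves one such game for each $t$.

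Can we do without these stages, and evaluate recurrence~\eqref{eq:mex} as it stands, from left to right? We can. Once $g(j)$ is known, it must be reported to the positions $j+s$ for $s\in S$. But the report to $j+s$ is not read until $s$ steps later, so reports for long moves can be held back and delivered in large batches. This observation gives direct proofs of both of Eppstein's results:
\begin{itemize}
\item The nim-values of the first $n$ positions can be computed in time $O((m+1)n\log^2 n)$, where $m$ is their maximum.\footnote{Eppstein writes $m$ in place of $m+1$. The bounds agree unless $m=0$, which happens only when none of these positions has a move.}
\item The cold positions among them can be computed in time $O(n\log^2 n)$. This also holds with hotspots, although the first result no longer depends on them.
\end{itemize}

The batching schedule is not ours. Convolving in blocks of doubling size, so that each output is ready on time, goes back to the online multiplication algorithm of Fischer and Stockmeyer~\cite{FS}. It is also used in audio filtering~\cite{Gar}, power series arithmetic~\cite{vdH}, and pattern matching~\cite{CEPP}, and Eppstein's recursion belongs to the same family. The closest precedent for our loop and its analysis is the Word Break algorithm of Bringmann, Gr{\o}nlund, and Larsen~\cite[Section~4]{BGL}, which handles dictionary words with lengths in $[b,2b)$ at text positions divisible by~$b$. The use of convolution for subtraction games is due to Eppstein. What we add is the observation that this schedule applies to the mex recurrence itself, and thereby replaces all three stages of his proof. We do not invoke any theorem on online convolution.

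\section{Algorithms}\label{sec:alg}

\subsection{Sumsets}

Throughout, $n\ge 2$, and $S\subseteq[1,n)$ is given as an array of bits; larger moves cannot be played from the positions we evaluate. As in~\cite{Epp}, time is measured on a random-access machine, on which the fast Fourier transform multiplies two polynomials of degree less than $b$, with coefficients in $\{0,1\}$, in time $O(b\log 2b)$~\cite[Chapter~30]{CLRS}.

If two sets $A$ and $B$ are each given as a bit array on an interval of $b$ integers, the same time suffices to find their \emph{sumset}
\[
A+B=\{x+y : x\in A,\ y\in B\}.
\]
We shift both intervals to start at zero, multiply $\sum_{x\in A}z^x$ by $\sum_{y\in B}z^y$, and shift back the exponents whose coefficients are nonzero. This operation is also called Boolean convolution~\cite{FP}.

\subsection{Nim-values}

Partition the moves by length into the sets $S_b=S\cap[b,2b)$, for $b=1,2,4,\dots$. The algorithm keeps sets $M_0,M_1,\dots$, initially empty, where $M_t$ collects positions known to have a move to a position of value~$t$. For $i=0,1,\dots,n-1$, round $i$ consists of two steps:
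\begin{enumerate}
\item Assign to position $i$ the least value $t\ge 0$ for which $i\notin M_t$.
\item For each power of two $b$ that divides $i+1$ (including $b=1$), and each value $t$ assigned so far, add to $M_t$ the elements less than $n$ of the sumset
\[
\{\,j\in(i-b,i] : j\text{ was assigned }t\,\}+S_b.
\]
\end{enumerate}

\begin{theorem}\label{thm:nim}
For every subtraction set, this algorithm computes the nim-values of positions $0,\dots,n-1$ in time $O((m+1)n\log^2 n)$, where $m$ is the largest of these values.
\end{theorem}

\begin{proof}
We claim that, at the start of round $k$, for every $t$,
\begin{equation}\label{eq:inv}
k\in M_t\iff k=j+s\text{ for some $s\in S$ and some $j$ that was assigned $t$.}
\end{equation}
Only sums of this form are ever added to $M_t$. Conversely, consider such a sum, with $s\in S_b$. One of the $b$ consecutive integers $i=j,\dots,j+b-1$ has $i+1$ divisible by~$b$. Round $i$ comes before round $k$, because
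\[
i<j+b\le j+s=k,
\]
and it adds $j+s$ to $M_t$, because $j\in(i-b,i]$. This proves~\eqref{eq:inv}. Step~1 therefore evaluates recurrence~\eqref{eq:mex}, and by induction it assigns $g(k)$ to each position~$k$.

Store $M_t$ as an array of $n$ bits, created when the value $t$ is first assigned. Creating these arrays and performing step~1 take total time $O((m+1)n)$. In step~2, each of the $O(\log n)$ powers of two $b\le n$ is used in at most $n/b$ rounds, each time for at most $m+1$ sumsets. Their total cost is
\[
\sum_b \frac nb\,(m+1)\cdot O(b\log 2b)=O((m+1)n\log^2 n).\qedhere
\]
\end{proof}

\subsection{Cold positions}

To find only the cold positions, we ignore every value except zero. Eppstein states his bound for games with a set $H$ of hotspots, in which a position is hot if it belongs to $H$ or has a move to a cold position, and is cold otherwise. Ordinary games are the case $H=\emptyset$.

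\begin{theorem}\label{thm:cold}
For every subtraction set and every given set $H$ of hotspots, the positions $0,\dots,n-1$ can be classified as hot or cold in time $O(n\log^2 n)$.\footnote{The algorithm of~\cite{Epp} accepts any range of $n$ consecutive positions, with the effect of moves that leave the range supplied as part of~$H$. Translating the range to start at zero gives the problem stated here.}
\end{theorem}

\begin{proof}
Keep only the set $M_0$, and initialize it to $H\cap[0,n)$. In step~1, assign $0$ to $i$ if $i\notin M_0$, and otherwise assign nothing. The proof of~\eqref{eq:inv} did not depend on how values were chosen. It now shows that, at the start of round $k$, we have $k\in M_0$ exactly when $k\in H$ or $k$ has a move to a position that was assigned~$0$. By induction, the positions assigned $0$ are the cold ones. The time analysis is the same, with one value in place of $m+1$.
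\end{proof}

\section{Examples and remarks}

Both proofs are now complete. In this section we illustrate the schedule, and look at when its convolutions can be avoided.

\subsection{Subtract-a-square}

When the moves are the positive squares and $n$ is large, the first classes of moves are $S_1=\{1\}$, $S_2=\emptyset$, $S_4=\{4\}$, $S_8=\{9\}$, and $S_{16}=\{16,25\}$. All five are used in round~15, and the nonempty sumsets that this round adds to $M_0$ are
\[
\{15\}+\{1\},\quad \{12,15\}+\{4\},\quad \{10,12,15\}+\{9\},\quad \{0,2,5,7,10,12,15\}+\{16,25\}.
\]
The sum $0+16$ could have been recorded in round~0. It waits until round~15, the last one before it is needed.

\subsection{Small subtraction sets}

For a given round and a given $b$, step~2 can also be performed directly, by inserting $j+s$ into $M_{g(j)}$ for each $j\in(i-b,i]$ and $s\in S_b$ with $j+s<n$. If $S_b$ is also stored as a list, this takes time $O(1+b|S_b|)$ for all values together. Suppose that we do this whenever $|S_b|\le r\log_2 2b$, where $r\le m+1$ is the number of distinct values assigned so far. The total time becomes
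\[
O\Bigl((m+1)n+n\sum_b\min\bigl\{|S_b|,\ (m+1)\log 2b\bigr\}\Bigr).
\]
This is within the bound of Theorem~\ref{thm:nim}. Since $m\le|S|$, it is also $O(n|S|)$ for nonempty $S$. Thus this variant matches the bound for direct evaluation of~\eqref{eq:mex} even when logarithmic factors are counted.

\subsection{The need for convolution}

Our proof shares one tool with Eppstein's, the fast computation of sumsets. Any proof of Theorem~\ref{thm:cold}, even for $H=\emptyset$, yields a near-linear algorithm for that problem. To see this, we modify the game with subtraction set $\{1,4,7,\dots\}$, whose cold positions are $0,2,5,8,\dots$~\cite[Proposition~2.9]{MP}.

\begin{proposition}
Given $A,B\subseteq[0,N)$, one can construct in time $O(N)$ a subtraction game without hotspots such that $A+B$ can be read off in time $O(N)$ from its cold positions below $12N$.
\end{proposition}

\begin{proof}
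The case $A=\emptyset$ is trivial, so after translating $A$ we may assume that $0\in A$. Let
\[
S=\{3x+1 : x\in[0,4N)\}\ \cup\ \{3x+2 : x\in[0,2N)\setminus A\}\ \cup\ \{3(2N+y) : y\in B\},
\]
and consider the positions below $12N$. Those congruent to $1$ modulo~$3$ can move to $0$, so they are hot. Position $2$ can move only to $1$, so it is cold. The positive multiples of $3$ can move to $2$, so they are hot.

It follows that $3x+2$ is hot exactly when it can move to $0$, meaning that $x\in[0,2N)\setminus A$, or to a cold position $3(x-2N-y)+2$ with $y\in B$. For $x<2N$ only the first can occur, so $3x+2$ is cold if and only if $x\in A$. For $x=2N+k$ with $0\le k<2N$ only the second can occur, so $3x+2$ is hot if and only if $k\in A+B$.
\end{proof}

\section{Conclusions}

Both of Eppstein's time bounds follow from evaluating the defining recurrences in their natural order, with the moves of length between $b$ and $2b$ applied once every $b$ positions. Correctness comes down to the inequality $i<j+b\le j+s$, and the running time to a sum over powers of two.

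For cold positions, the algorithm spends $O(\log n)$ times the cost of one Fourier-based sumset computation, and the problem is at least as hard as computing one sumset. We do not know whether this logarithmic gap can be closed. Nor do we know whether nim-values can be computed in near-linear time when $m$ is large.

\end{document}
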